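\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PLOT}{$\mathsf{PLOT}$}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PX}{\mathcal{P}_{\mathcal{X}}}

\title{A Short Regret Analysis of Pseudo-Label Optimism\\ for the Bank Loan Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret guarantee of Pacchiano, Singh, Chou, Berg and Foerster for Pseudo-Label Optimism (\PLOT{}), an algorithm for classification when only accepted points reveal their labels. Their theorem bounds the regret at all times by $\widetilde{\cO}(\ln(1/\delta)/(\tau p_\cX))$, where $\tau$ is a margin and $p_\cX$ depends on the geometry of the data. It is false as printed, because its pseudo-label weights make the algorithm accept every point. We give short proofs of the claimed bound, with the same data assumptions and focus radius, for two corrected statements. The first deletes the faulty term from the weights and, like the original proof, lets the learner use all past labels. The second uses only the labels of accepted points, with a weight that changes once. Both rest on a two-line calculation showing that \PLOT{} follows a weighted majority vote unless the vote is nearly tied.
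\end{abstract}

\section{Introduction}

In the \emph{bank loan problem} (BLP), a lender sees applicants one at a time and finds out whether an applicant repays only by granting the loan. A mistaken refusal produces no evidence against itself, so it may be repeated forever. The \PLOT{} algorithm of Pacchiano et al.~\cite{plot} counters this by refitting its model with a fictitious positive label, of weight $W_t$, on the current applicant. Theorem~1 of~\cite{plot} asserts that its regret stays bounded under a Lipschitz logistic model with a margin. The proof passes through eight lemmas and two corollaries.

Our aim is a simpler proof. The statement must be corrected first, since the printed weights give linear regret (Proposition~\ref{prop:false}). The original argument also counts the labels of rejected points as observed. We therefore prove the bound in two forms.
\begin{itemize}
\item Theorem~\ref{thm:main}(a) treats the model that the original argument analyzes, in which all past labels are available. It recovers the final bound of that argument from one elementary lemma and one use of Hoeffding's inequality.
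\item Theorem~\ref{thm:main}(b) treats the actual feedback of the BLP, where the printed weights have to be replaced altogether. It needs one more lemma and about a page.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning with one-sided feedback}
This feedback model goes back to apple tasting~\cite{apple}, and was studied for generalized linear models in~\cite{jiang}. The closest work is~\cite{plot} itself. From it we take the algorithm, the partition into cells, and the idea of comparing the fitted model with a constant. Our Lemma~\ref{lem:vote} replaces its Lemmas~1--4 by letting that constant depend on the data. Gal et al.~\cite{gal} combine \PLOT{} with domain adaptation and evaluate it experimentally. We know of no other proof or correction of the theorem.

\paragraph{Exploration by biased fitting}
Tilting a likelihood toward rewarding models is the idea of reward-biased maximum likelihood~\cite{kumar,liu}. Exploration through fictitious rewards also appears in~\cite{kveton}.

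\paragraph{Bounded regret and nonparametric bandits}
Bubeck, Perchet and Rigollet~\cite{bubeck} obtain bounded regret when the best mean and a lower bound on the gap are known. The zero reward for rejection and the margin $\tau$ play similar roles here. Counting regret cell by cell~\cite{rigollet} and controlling local averages uniformly in the query point~\cite{guan} are standard techniques, as are our concentration tools.

\section{Setting}\label{sec:setting}

The pairs $(\x_t,y_t)\in\mathbb{R}^d\times\{0,1\}$ are i.i.d., and $\x_t$ has law $\PX$. In round $t$ the learner sees the query $\x_t$ and accepts it ($a_t=1$) or rejects it ($a_t=0$). Its reward is $a_t\sigma_t$, where $\sigma_t=2y_t-1$. Let $\mu(z)=1/(1+e^{-z})$, and let $B(\x,R)$ be the closed Euclidean ball. The following collects Assumptions~1--5 of~\cite{plot}.

\begin{assumption}\label{ass}
The support of $\PX$ is bounded. The class $\cF$ consists of $L$-Lipschitz functions and contains the constants in $[-2,2]$. For some $f_\star\in\cF$ and $\tau\in(0,1]$, we have $\Pr(y_t=1\mid\x_t)=\mu(f_\star(\x_t))$, and $|f_\star|\ge\tau$ on the support.
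\end{assumption}

\paragraph{Regret}
Put $g(\x)=\mathbb{E}[\sigma_t\mid\x_t=\x]=\tanh(f_\star(\x)/2)$, and call $\x$ \emph{positive} or \emph{negative} according to the sign of $g(\x)$. The pseudo-regret is
\[
\cR(t)=\sum_{\ell\le t}\bigl(\max(0,g(\x_\ell))-a_\ell\, g(\x_\ell)\bigr).
\]
A \emph{mistake} is the rejection of a positive query or the acceptance of a negative one. It costs $|g(\x_\ell)|\le1$, and other decisions cost nothing.

\paragraph{Geometry}
Throughout,
\[
R=\frac{\tau^2}{128L},\qquad \eta=\sqrt{LR}=\frac{\tau}{\sqrt{128}}.
\]
By boundedness, a full-measure subset $\cX$ of the support splits into finitely many \emph{cells} of diameter at most $R$ and positive mass. Fix such a partition, and let $p>0$ be a lower bound on the masses. There are at most $1/p$ cells. One may take for $p$ the quantity $p_{\min}$ of~\cite[Appendix~B]{plot}.

\paragraph{Feedback}
Let $I_t(\x)$ be the set of rounds $\ell<t$ such that $\x_\ell\in B(\x,R)$ and $y_\ell$ was observed. Under \emph{bank loan feedback}, $y_\ell$ is observed exactly when $a_\ell=1$. Under \emph{full feedback}, it is always observed. Write
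\[
N_t(\x)=|I_t(\x)|,\qquad S_t(\x)=\sum_{\ell\in I_t(\x)}\sigma_\ell,\qquad G_t(\x)=\sum_{\ell\in I_t(\x)}g(\x_\ell).
\]
We omit the argument when $\x=\x_t$.

\section{Pseudo-Label Optimism}

\paragraph{Overview}
The theorem of~\cite{plot} concerns batch size $1$ and exploration parameter $\epsilon=1$. Its proof uses the unregularized loss and gives every query a pseudo-label. That is, it omits the preliminary filter, which withholds the pseudo-label when the global maximum likelihood estimate (MLE) already accepts. We use the same conventions.

\begin{definition}[\PLOT{}]\label{def:plot}
Accept the first query. In round $t\ge2$, given a weight $W_t\ge0$, fit $f_t\in\cF$ to the optimistic loss
\[
\mathcal{L}_t(f)=\sum_{\ell\in I_t}\ln\bigl(1+e^{-\sigma_\ell f(\x_\ell)}\bigr)+W_t\ln\bigl(1+e^{-f(\x_t)}\bigr),
\]
and accept if and only if $f_t(\x_t)\ge0$. Here $f_t$ may be a minimizer, or any model whose loss is at most that of every constant in $[-2,2]$.
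\end{definition}

The next lemma is all that we need to know about the fit.

\begin{lemma}[Majority vote]\label{lem:vote}
In every round, $(2a_t-1)(S_t+W_t)\ge-\eta\,(N_t+W_t)$.
\end{lemma}

\begin{proof}
This is trivial if $t=1$ or $N_t+W_t=0$. Otherwise let $m=(S_t+W_t)/(N_t+W_t)\in[-1,1]$. For $\sigma=\pm1$,
\[
\ln(1+e^{-\sigma z})-\ln2+\frac{\sigma z}{2}=\ln\cosh\frac z2\in\Bigl[0,\frac{z^2}{8}\Bigr].
\]
Apply the lower bound to $f_t$, which is within $LR=\eta^2$ of $f_t(\x_t)$ on $B(\x_t,R)$, and the upper bound to the constant $2m$:
\[
-\frac{m f_t(\x_t)+\eta^2}{2}\le\frac{\mathcal{L}_t(f_t)}{N_t+W_t}-\ln2\le\frac{\mathcal{L}_t(2m)}{N_t+W_t}-\ln2\le-\frac{m^2}{2}.
\]
Thus $m f_t(\x_t)\ge m^2-\eta^2$. If $|m|>\eta$, then $2a_t-1$ is the sign of $m$. In all cases $(2a_t-1)m\ge-\eta$.
\end{proof}

\paragraph{The printed weights}
Fix $\delta\in(0,1)$. Let $A_t$ count all earlier queries in $B(\x_t,R)$, and let $D_t$ be the sum of their labels. Theorem~1 of~\cite{plot} prescribes
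\begin{equation}\label{eq:printed}
W_t=\max\Bigl(w_t,\ \frac{qA_t-D_t}{1-q}\Bigr),\qquad
w_t=4\sqrt{t\ln\frac{6t^2\ln t}{\delta}},\qquad q=\frac{\mu(\tau)}2+\frac14 .
\end{equation}

\begin{proposition}\label{prop:false}
Suppose Assumption~\ref{ass} holds and negative queries have positive probability.
\begin{enumerate}
\item With the weights~\eqref{eq:printed}, under either feedback, \PLOT{} accepts every query. Its regret is almost surely linear.
\item Under bank loan feedback, any weights $W_t\to\infty$, including $W_t=w_t$, give $\cR(t)\to\infty$ almost surely.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:why}. So the second term of~\eqref{eq:printed} must go, and under bank loan feedback the first must go as well. With the weights corrected, the claimed bound holds.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, run \PLOT{} with $R=\tau^2/(128L)$. In each case below, with probability at least $1-\delta$, the bound holds for all $t\in\mathbb{N}$ simultaneously. The implied constants are absolute.
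\begin{enumerate}
\item[(a)] Under full feedback, with $W_t=w_t$ or any smaller nonnegative weights,
\[
\cR(t)\le\cO\Bigl(\frac{1}{\tau p^2}\ln\frac{2}{\tau p\delta}\Bigr).
\]
\item[(b)] Under bank loan feedback, let $T$ be the least positive integer with $T\ge\frac{800}{\tau^2p}\ln\frac{8T^{d+3}}{\delta}$. With $W_t=\tau T$ for $t<T$ and $W_t=1$ for $t\ge T$,
\[
\cR(t)\le\frac{4\tau T}{p}=\cO\Bigl(\frac{1}{\tau p^2}\Bigl(d\ln\frac{2d}{\tau p}+\ln\frac1\delta\Bigr)\Bigr).
\]
\end{enumerate}
In particular, for $\delta\le1/2$ we have $\cR(t)\le\widetilde{\cO}\bigl(\frac{1}{\tau p_\cX}\ln\frac1\delta\bigr)$, with $p_\cX=p^2$ in (a) and $p_\cX=p^2/d$ in (b). Here $\widetilde{\cO}$ suppresses logarithms of $1/\tau$ and $1/p_\cX$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The bound in (a) is the one with which the proof in~\cite{plot} ends. In (b) one can also take $p_\cX=p^2$ whenever the support contains a ball of radius $R$. Indeed, a set of diameter $R$ has at most $2^{-d}$ times the volume of that ball (the isodiametric inequality), so in this case $d\le\log_2(1/p)$.

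\section{Conclusion}

At the prescribed radius, \PLOT{} is a local majority vote with $W_t$ extra positive ballots. This explains why the printed weights fail, and it gives the claimed rate once they are corrected.

Under bank loan feedback our correction has two costs that the printed statement does not mention: the weights use a lower bound on the cell masses, and the dimension enters $p_\cX$. Remark~\ref{rem:log} removes both, at the price of a factor $\ln t$. Like the analysis in~\cite{plot}, ours does not cover the choice $R=\infty$ used in that paper's experiments.

\appendix

\section{\PLOT{} Theory: Proof of Theorem~\ref{thm:main}}\label{app:proof}

Almost surely all queries lie in $\cX$. Concavity of $\tanh$ on $[0,\infty)$ gives
\begin{equation}\label{eq:gap}
|g(\x)|\ge\tanh(\tau/2)\ge\tau\tanh(1/2)\ge5\eta\ge2\tau/5\qquad(\x\in\cX).
\end{equation}
Since $g$ is $L/2$-Lipschitz, it changes by at most $\eta^2\le|g(\x)|/4$ over a distance $2R$. Hence
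\begin{equation}\label{eq:ratio}
3/4\le g(\x')/g(\x)\le5/4\qquad(\x\in\cX,\ \|\x'-\x\|\le2R).
\end{equation}
In particular, $g$ has constant sign on $B(\x,R)$. This ball contains the cell of $\x$.

We use two standard facts~\cite{hoeffding} about variables whose range has length at most $2$. A centered one satisfies $\mathbb{E}e^{\lambda Z}\le e^{\lambda^2/2}$ (Hoeffding's lemma). A sum of $n$ independent ones falls more than $v$ below its mean with probability at most $e^{-v^2/(2n)}$ (Hoeffding's inequality).

\subsection{Full feedback}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $t\ge2$ let $\Lambda_t=\ln(6t^2\ln t/\delta)$, so that $w_t=4\sqrt{t\Lambda_t}$. Condition on $\x_t$, and write $g(\x_t)=s\Delta_t$ with $s=\pm1$ and $\Delta_t>0$. Then
\[
sS_t-\eta N_t=\sum_{\ell<t}(s\sigma_\ell-\eta)\,\mathbf{1}\{\x_\ell\in B(\x_t,R)\}.
\]
The terms are i.i.d.\ in $[-1-\eta,1-\eta]$. By~\eqref{eq:gap} and~\eqref{eq:ratio}, their mean is at least $p(\frac34-\frac15)\Delta_t\ge p\Delta_t/2$. By Hoeffding's inequality,
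\begin{equation}\label{eq:hoeffding}
sS_t-\eta N_t\ge(t-1)p\Delta_t/2-w_t/2
\end{equation}
except with probability $e^{-2\Lambda_t}\le\delta/t^2$. So with probability at least $1-\delta$, \eqref{eq:hoeffding} holds for all $t\ge2$.

If round $t\ge2$ is a mistake, then $2a_t-1=-s$, and Lemma~\ref{lem:vote} gives $sS_t-\eta N_t\le(1+\eta)W_t\le3w_t/2$. Together with~\eqref{eq:hoeffding}, this bounds the cost of the mistake:
\[
\Delta_t\le\frac{4w_t}{(t-1)p}\le\frac{32}{p}\sqrt{\frac{\Lambda_t}{t}}.
\]
As $\Delta_t\ge2\tau/5$, it also forces $t\le6400\Lambda_t/(\tau p)^2$. Hence $t$ is at most polynomial in $1/(\tau p\delta)$, and $\Lambda_t=\cO(\ln\frac{2}{\tau p\delta})$. If there is no mistake after round $1$, the regret is at most $1$. Otherwise let $u$ be the round of the last mistake. The total regret is at most
\[
1+\frac{32}{p}\sum_{t=2}^{u}\sqrt{\frac{\Lambda_u}{t}}\le1+\frac{64}{p}\sqrt{u\Lambda_u}\le1+\frac{5120\,\Lambda_u}{\tau p^2}.\qedhere
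\]
\end{proof}

\subsection{Bank loan feedback}

Put $K_t=\frac6\tau\ln(8t^{d+3}/\delta)$, $K=K_T$ and $W=\tau T$. Since $K_t/t$ decreases for $t\ge3$, the choice of $T$ gives
\begin{equation}\label{eq:tuning}
\tau pt\ge128K_t\quad(t\ge T),\qquad\text{and in particular}\qquad pW\ge128K.
\end{equation}
Also $T\ge1/p$, so $K\ge\ln(8/(p\delta))>2$.

We need two more classical facts. Balls in $\mathbb{R}^d$ cut out at most $(n+1)^{d+1}$ subsets of any $n$ points~\cite{dudley,sauer}. A nonnegative supermartingale that starts at $1$ ever reaches $e^K$ with probability at most $e^{-K}$~\cite{ville}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] For all $t$ and $\x$, $\ |S_t(\x)-G_t(\x)|\le\eta N_t(\x)+K_t$.
\item[(ii)] For all $n$, every cell contains at least $pn/2-K$ of the first $n$ queries.
\end{enumerate}
\end{lemma}

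\begin{proof}
(i) Condition on the whole sequence of queries. Fix $t$, a set $J\subseteq\{1,\dots,t-1\}$ and a sign. Each $a_\ell$ is chosen before $y_\ell$ is seen, so Hoeffding's lemma, applied round by round, gives
\[
\mathbb{E}\exp\Bigl(2\eta\sum_{\ell\in J}a_\ell\bigl(\pm(\sigma_\ell-g(\x_\ell))-\eta\bigr)\Bigr)\le1.
\]
By Markov's inequality, the sum exceeds $K_t$ with probability at most $e^{-2\eta K_t}\le\delta/(8t^{d+3})$. Take a union bound over $t$, both signs, and the at most $t^{d+1}$ sets $J$ cut out by balls. The total is at most $\sum_t\delta/(4t^2)<\delta/2$.

(ii) Let $Q_n$ count the first $n$ queries that lie in a given cell. Since $1-(1-e^{-1})p\le e^{-p/2}$, the process $\exp(pn/2-Q_n)$ is a supermartingale. A union bound over the cells shows that (ii) fails with probability at most $e^{-K}/p\le\delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
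Work on the event of Lemma~\ref{lem:conc}. All terms of $G_t$ have the sign of $g(\x_t)$, so $|G_t|\ge5\eta N_t$ by~\eqref{eq:gap}. Lemmas~\ref{lem:vote} and~\ref{lem:conc}(i) give
\[
(2a_t-1)(G_t+W_t)\ge-2\eta N_t-\eta W_t-K_t\ge-\tfrac12(|G_t|+W_t)-K_t .
\]
Read case by case, this says:
\begin{align}
\x_t\text{ positive and rejected}&\implies G_t+W_t\le2K_t,\label{eq:pr}\\
\x_t\text{ negative and accepted}&\implies |G_t|\le3W_t+2K_t,\label{eq:na}\\
\x_t\text{ negative and rejected}&\implies W_t\le3|G_t|+2K_t.\label{eq:nr}
\end{align}

\emph{Step 1: no positive query is rejected.}
Before round $T$ this follows from~\eqref{eq:pr}, because $W>2K$. Suppose the first such rejection is in round $t\ge T$. All earlier queries in the cell of $\x_t$ were accepted. By~\eqref{eq:gap}, Lemma~\ref{lem:conc}(ii) and~\eqref{eq:tuning},
\[
G_t\ge\frac{2\tau}{5}\Bigl(\frac{p(t-1)}2-K\Bigr)\ge\frac{\tau pt}{10}-K>2K_t,
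\]
which contradicts~\eqref{eq:pr}.

\emph{Step 2: the regret before round $T$ is at most $4W/p$.}
In a negative cell, let $\x_t$ be the last query accepted before round $T$, if there is one. The regret incurred in this cell before round $T$ is at most $|G_t|+1$. By~\eqref{eq:na}, this is at most $3W+2K+1\le4W$. There are at most $1/p$ cells.

\emph{Step 3: every negative $\x\in\cX$ has $|G_T(\x)|>3+2K$.}
Let $\Delta=|g(\x)|$ and $n=\lceil W/(8\Delta)\rceil\le\lceil5T/16\rceil<T$. If $t\le n$ and $\x_t$ is in the cell of $\x$, then~\eqref{eq:ratio} gives $|G_t|\le\frac54\Delta(n-1)<W/4$. Since $W\ge8K$, \eqref{eq:nr} shows that $\x_t$ is accepted. Each such query contributes at least $\Delta/2$ to $|G_T(\x)|$. By Lemma~\ref{lem:conc}(ii) and~\eqref{eq:tuning},
\[
|G_T(\x)|\ge\frac\Delta2\Bigl(\frac{pn}2-K\Bigr)\ge\frac{pW}{32}-\frac K2\ge\frac{7K}2>3+2K.
\]

\emph{Step 4: no negative query is accepted from round $T$ on.}
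Suppose $t\ge T$ is the first such round. The ball $B(\x_t,R)$ contains only negative points, so $I_t(\x_t)=I_T(\x_t)$. We may therefore use Lemma~\ref{lem:conc}(i) at time $T$, and~\eqref{eq:na} holds with $K$ in place of $K_t$. Since $W_t=1$, it gives $|G_T(\x_t)|\le3+2K$, contrary to Step~3.

Steps 1, 2 and 4 give $\cR(t)\le4\tau T/p$ for all $t$. Finally, the condition defining $T$ reads $T\ge\alpha\ln T+\beta$, with $\alpha=800(d+3)/(\tau^2p)$ and $\beta=800\ln(8/\delta)/(\tau^2p)$. Since $\alpha\ln z\le z/2+\alpha\ln(2\alpha)$ for all $z>0$, we have $T\le\lceil2\alpha\ln(2\alpha)+2\beta\rceil$.
\end{proof}

\begin{remark}\label{rem:log}
A logarithmic bound under bank loan feedback needs neither knowledge of $p$ nor the count of subsets cut out by balls. At the single point $\x=\x_t$, the proof of Lemma~\ref{lem:conc}(i) involves one set $J$ per round. So with probability at least $1-\delta$, \eqref{eq:pr} and~\eqref{eq:na} hold with $K_t'=\frac6\tau\ln(8t^2/\delta)$ in place of $K_t$. Take $W_t=3K_t'$. Then~\eqref{eq:pr} rules out false rejections, and the argument of Step~2 gives, for all $t$,
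\[
\cR(t)\le\frac{11K_t'+1}{p}\le\frac{72}{\tau p}\ln\frac{8t^2}{\delta}.
\]
\end{remark}

\section{Why a Correction?}\label{app:why}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
1. Suppose all queries before round $t$ were accepted, so that $N_t=A_t$ and $S_t=2D_t-A_t$. The second term of~\eqref{eq:printed} ensures $D_t+W_t\ge q(A_t+W_t)$. Equivalently, $S_t+W_t\ge(2q-1)(N_t+W_t)$. Here $W_t>0$, and $2q-1=\frac12\tanh(\tau/2)>\eta$ by~\eqref{eq:gap}. So Lemma~\ref{lem:vote} forces $a_t=1$. By induction every query is accepted, and the law of large numbers gives linear regret.

2. Suppose only $k<\infty$ negative queries are ever accepted. Then $|S_t|\le N_t\le k$ at every negative query, and Lemma~\ref{lem:vote} forces acceptance once $W_t>2k$. Almost surely infinitely many negative queries arrive, which is a contradiction. So infinitely many are accepted, each at a cost of at least $2\tau/5$.
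\end{proof}

\paragraph{The faulty step}
Near its end, the proof in~\cite{plot} asserts that the second term of~\eqref{eq:printed} lies below the rejection threshold. Both are values of the nondecreasing function $v\mapsto(vA_t-D_t)/(1-v)$. The former is taken at $q>1/2$ and the latter at a point below $1/2$, so the inequality goes the other way.

\paragraph{The counterexample survives the regularizer and the filter}
Take a one-point distribution, the class $f_\theta\equiv\theta$, and $f_\star\equiv-\tau$. Restore the MLE filter and a penalty $\lambda\theta^2/2$ with $\lambda>0$. The penalty does not change the sign of the fit, so with the weights~\eqref{eq:printed} every pseudo-labeled query is still accepted. The filter withholds the pseudo-label only when the fit without it already accepts. If an empty batch is read as also emptying the training set, the fit is $\theta=0$, which accepts too.

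\paragraph{The filter cannot be kept in part (b)}
Suppose every query that the global unregularized MLE accepts is accepted, as in~\cite{gal}. Then no choice of weights gives bounded regret on the following instance. Take two equally likely points with $f_\star=\pm\tau$, and let $\cF$ consist of $f_\star$ and all constants.

Consider the event that there are finitely many mistakes. Let $M_n$ be the sum of $y-\mu(\tau)$ over the first $n$ accepted positive queries. On those queries, the constant $\tau+4M_n/n$ has smaller loss than $f_\star$ by at least $2M_n^2/n$, because $\mu'\le1/4$. By the law of the iterated logarithm, this gain is unbounded while $M_n/n\to0$. The extra loss on the finitely many accepted negative queries stays bounded. So infinitely often the MLE is the best constant, which tends to $\tau>0$. Each time, the next query is negative with conditional probability $1/2$, and is then accepted. By the conditional Borel--Cantelli lemma, the event has probability zero.

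\end{document}
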